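# Selecting Wide Minima by Noise Injection: A Two-Jump Barrier and Its Exact Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rhee proved that SGD with truncated heavy-tailed noise concentrates, in polynomial time, on the minima that take the most clipped jumps to leave. In dimension one these are the widest minima. We determine how far such a guarantee extends to Euclidean width in dimension $d\ge2$. We construct smooth double wells that satisfy all their hypotheses, yet on which the algorithm selects the narrower, sharper and higher minimum. We then prove a lower bound for arbitrary i.i.d. additive noise and characterize the isotropic noises that always select the wider minimum. Once three separated widths must be distinguished, no fixed noise law and threshold succeed in polynomial time, while every superpolynomial budget suffices. If the law may depend on the step size, accuracy $\gamma$ across $k+1$ width scales costs gradient-flow time of order exactly $\gamma^{-2k}$.

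## 1 Introduction

Wide minima of a training loss are often associated with good generalization [9], so it is natural to design noise that steers stochastic gradient descent (SGD) toward them. Wang and Rhee [1], extending [2], study the recursion

$$X_n=X_{n-1}+\varphi_b\big(-\eta\nabla f(X_{n-1})+\eta\sigma(X_{n-1})Z_n\big),\tag{1.1}$$

where $\varphi_b$ is the projection onto the ball of radius $b$ and the $Z_n$ are heavy-tailed. They attach to each minimum its *jump number* $\mathcal J_b$. This is the least number of jumps of length at most $b$ that, interspersed with gradient flow, lead out of its attraction field. Under irreducibility and regularity conditions, the iterates spend almost all of a horizon polynomial in $1/\eta$ near the minima of largest jump number.

Let the *width* $r$ of a minimum be its distance to the complement of its attraction field. In dimension one $\mathcal J_b=\lceil r/b\rceil$, so a small threshold eliminates the narrower of two minima in polynomial time. In higher dimension, [1, Remark 1] bounds $\mathcal J_b$ by the width only from above. We ask whether the one-dimensional guarantee can be recovered, either by this algorithm or by any other choice of noise and threshold. Our contributions are as follows.

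- **Characterization.** The jump number can reverse the order of the widths, and we find the sharp range of thresholds and conditioning for which this happens (Theorem 3.1). We give a condition that every width-selecting noise must satisfy, and that is sufficient for isotropic noise (Theorem 3.2).
- **Cost of control.** With a fixed noise law as in (1.1), selection by width requires superpolynomial time, and no more (Theorem 3.3). Over all step-size-dependent laws, we find the exact trade-off between time and accuracy (Theorem 3.4).

### 1.1 Overview of the Paper

The lower bounds come from one landscape: a valley whose floor slopes toward the minimum and whose shoulders slope away from it. A small sideways jump lifts the iterate onto a shoulder. The gradient flow then carries it almost to the boundary of the attraction field, and a second small jump takes it across. Thus two arbitrarily small jumps can leave an arbitrarily wide well.

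A noise that selects by width must therefore make *one* jump across the narrow well much more likely than *two* arbitrarily small deviations. Truncation discriminates between wells by forcing several jumps, and this conflicts with the requirement.

The same observation gives the exponent $2k$. For accuracy $\gamma$, the jump rate must fall by a factor $\gamma$ at each of $k$ successive scales. The total fall cannot exceed the cost of one additional small jump, so small jumps must themselves have rate $O(\gamma^k)$. This doubles the exponent.

### 1.2 Comparison to Related Works

Untruncated regularly varying noise visits every minimum on a common time scale [5, 6]. The effect of truncation was found in [2] and developed in [1, 3, 4]. The papers [3, 4] observe that $\mathcal J_b=\lceil r/b\rceil$ for contractive drifts and that otherwise the geometry of the flow matters. They do not quantify the discrepancy or give lower bounds over noise laws.

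The closest work on other tails is by Imkeller, Pavlyukevich and Wetzel [7]. They show that in dimension one, Weibull jumps give exit times whose logarithmic order is set by the width. The idea that tails lighter than every power can separate widths is implicit there. Theorem 3.3 shows that Weibull tails fail in dimension two, whereas lognormal tails succeed. Sample-path large deviations for lognormal increments are studied in [8]. Our example is in the spirit of the critique of sharpness in [10], but it concerns which minimum the algorithm selects.

Three standard ideas enter the proofs: the stopping-time argument of Hoffmann-Jørgensen [11], truncation followed by an exponential bound [12], and the path-length proof that the Polyak–Łojasiewicz inequality implies quadratic growth [13].

Section 2 fixes the setting and Section 3 states the results. The appendices contain the proofs.

## 2 Notations and Problem Settings

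We write $|\cdot|$ for the Euclidean norm, $B_r(z)$ for open balls, and $\Phi_t$ for the flow of $-\nabla f$.

**Definition 2.1.** A *double well* is a function $f\in C^1(\mathbb R^d)$ whose gradient is $D$-Lipschitz and bounded by $\Gamma$, together with points $m_1,m_2$ and fields $I_i=\{z:\Phi_t(z)\to m_i\}$, such that:

1. $\nabla f(z)\cdot(z-m_i)>0$ on a punctured neighbourhood of $m_i$;
2. $\inf_{|z|\ge M}\nabla f(z)\cdot z>0$ for some $M$;
3. $I_1^c=\overline{I_2}$ and $I_2^c=\overline{I_1}$.

The *widths* are $r_i=\operatorname{dist}(m_i,I_i^c)$, and we assume $r_1<r_2$.

By condition 1, each $I_i$ is open and connected, and the attraction is uniform on its compact subsets. For $a\ge0$, $q\ge1$ and $qa<A\le\infty$, let

$$\mathcal F=\mathcal F_d(a,A,q)=\{\text{double wells on }\mathbb R^d:\ a<r_1,\ \ qr_1<r_2<A\}.$$

The noise may be designed with knowledge of $a,A,q$.

Following [1], put $\mathcal G_b^0(m)=\{m\}$ and

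$$\mathcal G_b^k(m)=\{\Phi_t(z)+v:\ t>0,\ |v|\le b,\ z\in\mathcal G_b^{k-1}(m)\},\qquad \mathcal J_b(i)=\min\{k:\mathcal G_b^k(m_i)\not\subset I_i\}.$$

We use the following result only to interpret Theorem 3.1.

**Fact 2.2** ([1, Theorem 3.2, Corollary 3.4 and Lemma B.5], for double wells). Let $\sigma$ be Lipschitz and nowhere singular. Let $Z$ be centered and multivariate regularly varying of index $\alpha>1$, with angular density bounded below. Suppose that for each $i$, with $J=\mathcal J_b(i)$:

- (a) $\mathcal G_b^{J-1}(m_i)$ is at positive distance from $I_i^c$;
- (b) $\mathcal G_b^{J}(m_i)$ meets the other field;
- (c) $\partial I_i$ is null for the limit measure of [1]. This measure is the image, under the position after the $J$-th jump, of an absolutely continuous measure on noise values and jump times.

Then all hypotheses of [1, Theorem 3.2] hold. Start (1.1) in $I_1\cup I_2$. Over a horizon polynomial in $1/\eta$, the fraction of iterates within any fixed distance of the minima maximizing $\mathcal J_b$ tends to one in probability.

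**Definition 2.3.** A *scheme* consists of a threshold $b\in(0,\infty]$ and, for each $\eta\in(0,1)$, the law of i.i.d. vectors $\xi_n$. Its iterates are

$$X_n=X_{n-1}+\varphi_b\big(-\eta\nabla f(X_{n-1})+\xi_n\big).$$

Put $\zeta_n=\varphi_b(\xi_n)$, $S_n=\zeta_1+\dots+\zeta_n$, $N=\lceil1/\eta\rceil$, and

$$p(\delta)=\mathbf P\Big(\max_{n\le N}|S_n|\ge\delta\Big),\qquad \lambda(s)=N\,\mathbf P(|\zeta_1|\ge s),\qquad u_\delta(s)=p(\delta)^2+\lambda(s).$$

We require only that the noise vanish: $p(\delta)\to0$ as $\eta\to0$, for every $\delta>0$. The scheme is *isotropic* if the law of $\xi_1$ is rotation invariant.

By the strong law of large numbers, $\xi_n=\eta Z_n$ defines a scheme whenever $\mathbf EZ=0$. This is (1.1) with $\sigma=I$.

For integers $L\ge1$ and small $\eta$,

$$\mathbf P\Big(\max_{n\le LN}|S_n|\ge L\delta\Big)\le Lp(\delta),\qquad \lambda(2\delta)\le2p(\delta).\tag{2.1}$$

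The first bound is a union bound. The second follows from $1-e^{-\lambda(2\delta)}\le p(\delta)$.

**Definition 2.4.** Let

$$\mathrm{Err}_f(T;z,\epsilon)=\frac1T\sum_{n=0}^{T-1}\mathbf P_z(|X_n-m_2|>\epsilon).$$

A horizon $T_\eta$ is *successful* for $f$ if $\mathrm{Err}_f(T_\eta;z,\epsilon)\to0$ for all $z\in I_1\cup I_2$ and $\epsilon>0$. A scheme is *selective* on $\mathcal F$ if every $f\in\mathcal F$ has a successful horizon, which may depend on $f$.

Constants $c,C$ never depend on $\eta$ or $T$. The meaning of "small $\eta$" never depends on $T$.

## 3 Main Results

### 3.1 Jump Numbers Can Reverse Widths

Define the condition number $\kappa$ of the wide well as the ratio of the supremum to the infimum of $|\nabla f|^2/(f-f(m_2))$ over $0<|z-m_2|\le r_2/2$. For a quadratic well this is the usual condition number.

**Theorem 3.1.** Let $d\ge2$, $0<r<R$ and $K>1$. There is a $C^\infty$ double well with exactly three critical points, all nondegenerate, such that:

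1. $r_1=r$, $r_2=R$, $f(m_1)\ge f(m_2)+K$, $\nabla^2f(m_1)\succeq KI$, and $\|\nabla^2f\|\le1/K$ on $B_{8R/9}(m_2)$.
2. $\mathcal J_b(2)<\mathcal J_b(1)$ for every $b<r/2$. For all but countably many such $b$, Fact 2.2 applies, so (1.1) concentrates at $m_1$.
3. $\kappa\le C(R/r)^2$ for an absolute constant $C$.

Conversely, if a double well satisfies $\mathcal J_b(2)<\mathcal J_b(1)$ for some $b$, then $b\le r_1/2$ and $\kappa\ge r_2^2/(4r_1^2)$.

This is consistent with the theorems of [1]. It shows that the jump number in them cannot be replaced by width, flatness or loss.

### 3.2 Characterization of the Noises That Select by Width

Consider the condition that, as $\eta\to0$,

$$\frac{p(\delta)^2+\lambda(s')}{\lambda(s)}\to0\qquad\text{for all }\delta>0\text{ and all }s,s'\text{ with }a<s,\ qs<s'<A.\tag{3.1}$$

It includes the requirement that $\lambda(s)>0$ for small $\eta$.

**Theorem 3.2.** Let $d\ge2$.

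1. Every scheme that is selective on $\mathcal F$ satisfies (3.1). Moreover, every successful horizon for $f\in\mathcal F$ satisfies $\eta T_\eta\lambda(s)\to\infty$ for all $s\in(a,r_1)$.
2. Every isotropic scheme satisfying (3.1) is selective on $\mathcal F$. If also $b=\infty$ and $\mathbf E|\xi_1|^2=o(\eta)$, then any horizon with $\eta T_\eta\lambda(s)\to\infty$ for some $s>r_1$ is successful for $f\in\mathcal F$.

If $A\le q^2a$, a single threshold lies between the two widths throughout $\mathcal F$, and it gives $\mathcal J_b(1)=1<\mathcal J_b(2)$. The next theorem treats the remaining case, in which there is room for three separated widths.

**Theorem 3.3.** Let $d\ge2$ and $A>q^2a$. Let $\xi_n=\eta Z_n$ with $\mathbf EZ=0$, and put $H(x)=\mathbf P(|Z|\ge x)$.

1. If the scheme is selective on $\mathcal F$, then $b\ge A/q$, $H>0$, and, as $x\to\infty$,
$$\frac{H(cx)}{H(x)}\to0\ \ \text{for all }c>q,\qquad \frac{xH(x)^2}{H(cx)}\to0\ \ \text{for all }c>1.\tag{3.2}$$
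For isotropic $Z$, these conditions are also sufficient.
2. If the scheme is selective on $\mathcal F$, every successful horizon for every $f\in\mathcal F$ is superpolynomial: $\eta^jT_\eta\to\infty$ for all $j$.
3. For every superpolynomial $\bar T_\eta$, there is an isotropic $Z$ such that, with $b=\infty$, the horizon $\bar T_\eta$ is successful for every double well.

Regularly varying tails violate the first limit in (3.2). Gaussian, exponential and Weibull tails violate the second. Lognormal tails satisfy both.

The contrast with dimension one is sharp. There, $b<(q-1)a$ gives $\mathcal J_b(2)>\mathcal J_b(1)$ throughout $\mathcal F$. Hence [1] succeeds in polynomial time whenever the widths are not multiples of $b$.

### 3.3 The Exact Cost of Control

We now allow the law of the noise to depend on $\eta$ arbitrarily. Fix positive numbers $\gamma_\eta\to0$. A scheme with horizon $T_\eta$ has *accuracy* $\gamma_\eta$ if $\mathrm{Err}_f(T_\eta;z,\epsilon)=O(\gamma_\eta)$ for every $f\in\mathcal F$, $z\in I_1\cup I_2$ and $\epsilon>0$. The implied constant may depend on $f,z,\epsilon$.

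**Theorem 3.4.** Let $d\ge2$, $a>0$, $q>1$ and $A<\infty$. Let $k\ge1$ be the largest integer with $q^ka<A$.

1. Accuracy $\gamma_\eta$ requires $\liminf_{\eta\to0}\eta T_\eta\gamma_\eta^{2k}>0$.
2. Accuracy $\gamma_\eta$ is attained with $T_\eta=\lceil\eta^{-1}\gamma_\eta^{-2k}\rceil$ by the following scheme. Take $b=\infty$ and $\xi_1$ isotropic, with
$$\mathbf P(|\xi_1|=aq^{j+1})=\gamma_\eta^{\,k+j}/N,\qquad j=0,\dots,k-1,$$
and $\xi_1=0$ otherwise.

Taking $\gamma_\eta$ to be a power of $\eta$ gives a polynomial horizon. Thus the barrier in Theorem 3.3 can be avoided, but only by leaving the scaling $\eta Z$. The optimal exponent $2k$ is logarithmic in $A/a$.

Theorems 3.2–3.4 concern a fixed threshold and noise whose law depends on neither the state nor the iteration. We make no claim about adaptive noise, and the positive results are for two wells.

---

Appendix A proves estimates valid for every scheme. Appendix B derives Theorems 3.2–3.4 from two propositions. Appendix C constructs the landscape and proves Theorem 3.1. Appendix D proves the two propositions.

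## A Trajectory Estimates and Related Lemmas

Since $\varphi_b$ is 1-Lipschitz, we always have

$$|X_n-X_{n-1}-\zeta_n|\le\eta\Gamma.\tag{A.1}$$

**Lemma A.1.** Given $t,\epsilon>0$, there is $\delta>0$, depending only on $D,b,t,\epsilon$, such that the following holds for small $\eta$. If $0\le k-j\le t/\eta$ and $|S_n-S_j|<\delta$ for $j\le n\le k$, then

$$|X_n-\Phi_{\eta(n-j)}(X_j)|\le\epsilon\qquad\text{for }j\le n\le k.$$

*Proof.* Take $\delta\le b/4$ and $\eta\Gamma\le b/2$. Then $|\zeta_n|<b/2$, so $\xi_n=\zeta_n$ and none of these steps is clipped. Each Euler step has local error at most $D\Gamma\eta^2$. The distances $a_n$ in question therefore satisfy

$$a_n\le\delta+D\Gamma t\eta+\eta D\sum_{j\le i<n}a_i.$$

Gronwall's inequality gives $a_n\le(\delta+D\Gamma t\eta)e^{Dt}$. ∎

By (2.1), it follows that for fixed $t$ and $\epsilon$,

$$\inf_z\mathbf P_z\big(|X_n-\Phi_{\eta n}(z)|\le\epsilon\text{ for all }n\le t/\eta\big)\to1.\tag{A.2}$$

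Call a 1-Lipschitz function $h\ge0$ an *$s$-trap with margin $\epsilon_0>0$* if:

- $h(\Phi_t(z))\le h(z)$ for all $t\ge0$ whenever $h(z)\le\epsilon_0$;
- $h\circ\Phi_t\to0$ uniformly on $W=\{h\le s+3\epsilon_0\}$.

For example, $|z-m_i|$ is an $s$-trap for every $s<r_i$. Also, $(|z|-M)_+$ is an $s$-trap for every $s$, with any margin.

**Lemma A.2.** Let $h$ be an $s$-trap and let $0<\epsilon\le\epsilon_0$. Let $L$ be an integer such that $h\circ\Phi_t\le\epsilon/2$ on $W$ for all $t\ge L$, and put $\ell=LN$.

There is $\delta_0>0$, depending only on $D,b,L,\epsilon$, with the following property. For $\delta\le\delta_0$ and small $\eta$, there are events $F_k$, and events $G_k$ determined by the first $k\ell$ steps, such that from any starting point:

1. $\{h(X_{k\ell})\le\epsilon\}\subset G_k$.
2. $\mathbf P(F_k)\le2L^2u_\delta(s)$. On $G_k\setminus F_k$, the event $G_{k+1}$ occurs, and $X_n$ is within $\epsilon$ of $\bigcup_{t\ge0}\Phi_t(W)$ for $k\ell\le n\le(k+1)\ell$.
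3. $\mathbf P(G_k,\ h(X_n)>2\epsilon)\le2Lp(\delta)$ for $k\ell\le n\le(k+1)\ell$.

*Proof.* Choose $\delta_0$ so that Lemma A.1 holds for time $4L$ and accuracy $\epsilon/2$, with $2L\delta_0$ in the role of $\delta$.

Block $k\ge1$ consists of the steps $(k-1)\ell+1,\dots,k\ell$. Call it *quiet* if $|S_n-S_{(k-1)\ell}|<L\delta$ throughout. Otherwise let $\tau$ be the first violation. Call the block *simple* if $|\zeta_\tau|<s$ and $|S_n-S_\tau|<L\delta$ for the rest of the block. Block 0 counts as quiet.

Let $F_k$ be the event that block $k+1$ is neither quiet nor simple, or that neither of blocks $k$ and $k+1$ is quiet. By (2.1) and the strong Markov property,

$$\mathbf P(F_k)\le L\lambda(s)+2L^2p(\delta)^2.$$

Define

$$G_k=\{h(X_{k\ell})\le\epsilon\}\cup\{k\ge1,\ h(X_{(k-1)\ell})\le\epsilon,\ \text{block }k\text{ is simple}\}.$$

Suppose first that $h(X_{k\ell})\le\epsilon$. If block $k+1$ is quiet, the iterates follow the flow within $\epsilon/2$. Hence $h\le3\epsilon/2$ throughout the block and $h\le\epsilon$ at its end. If the block is simple, then $h\le3\epsilon/2$ up to step $\tau-1$, and (A.1) gives $X_\tau\in W$. The iterates then follow the flow from $X_\tau$, and $G_{k+1}$ holds by definition.

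Suppose instead that the second event in $G_k$ occurs. As just shown, $X_\tau\in W$ for the time $\tau$ of block $k$. Off $F_k$, block $k+1$ is quiet. The iterates therefore follow the flow from $X_\tau$ until step $(k+1)\ell$, which takes a flow time between $L$ and $4L$. Thus $h(X_{(k+1)\ell})\le\epsilon$. This proves part 2.

For part 3, if blocks $k$ and $k+1$ are both quiet, then on $G_k$ we are in the first case. ∎

In particular, if $h(z)\le\epsilon$, then for all $n$,

$$\mathbf P_z(h(X_n)>2\epsilon)\le2Lp(\delta)+2L^2\eta n\,u_\delta(s).\tag{A.3}$$

Apply this with $h=|\cdot-m_1|$ and $3\epsilon<|m_1-m_2|$. For small $\eta$, the right side is at most $1/2$ whenever $n\le1/(8L^2\eta u_\delta(s))$. Hence, for every double well and every $s<r_1$, there are $\epsilon,c>0$ such that for small $\delta$, small $\eta$ and all $T$,

$$\mathrm{Err}_f(T;m_1,\epsilon)\ge\frac12\min\Big\{1,\frac{c}{\eta T\,u_\delta(s)}\Big\}.\tag{A.4}$$

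## B Proof of Theorems 3.2–3.4

**Proposition B.1.** Let $d\ge2$, $b\in(0,\infty]$ and $0<s<r<R<s'$. For every sufficiently small $\delta$, there are $\epsilon,c>0$ and a finite family of smooth double wells of widths $r$ and $R$ with the following property. For every scheme with threshold $b$ and every small $\eta$, some member $f$ satisfies

$$\mathrm{Err}_f(T;m_1,\epsilon)\ge c\,\frac{u_\delta(s')}{u_\delta(s)}\qquad\text{for all }T,$$

where $0/0=1$.

**Proposition B.2.** Consider an isotropic scheme, a double well, and $r_1<s<s'<r_2$. Put $\Delta=\lambda(s)-\lambda(s')$. Put $v=\mathbf E|\xi_1|^2/\eta$ if $b=\infty$, and $v=\infty$ otherwise. For every $z$ and $\epsilon$, there are $\delta$ and $C$ such that for small $\eta$ and all $T$,

$$\mathrm{Err}_f(T;z,\epsilon)\le C\Big(\frac1{\eta T\Delta}+\frac{u_\delta(s')}{\Delta}+p(\delta)+\min\{\eta Tu_\delta(s'),\,v\}\Big).$$

**Proof of Theorem 3.2.** *Part 1.* Given $s,s'$ as in (3.1), choose $r>s$ and $R$ with $qr<R<s'$. The family in Proposition B.1 lies in $\mathcal F$ and is finite. Selectivity therefore forces $u_\delta(s')/u_\delta(s)\to0$ for small $\delta$.

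In particular $p(\delta)^2=o(u_\delta(s))$, so $u_\delta(s)\sim\lambda(s)>0$. This gives (3.1) for small $\delta$, and for all $\delta$ by monotonicity. The bound on the horizon follows from (A.4).

*Part 2.* Given $f\in\mathcal F$, choose $s>r_1$ and $s'$ with $qs<s'<r_2$. Then $\Delta\sim\lambda(s)$ by (3.1). A diagonal argument gives positive $\theta_\eta\to0$ such that, for every fixed $\delta$, eventually $u_\delta(s')\le\theta_\eta\lambda(s)$. With

$$T_\eta=\big\lceil\theta_\eta^{-1/2}/(\eta\lambda(s))\big\rceil,$$

every term in Proposition B.2 tends to zero. If $v\to0$, we need only $\eta T_\eta\lambda(s)\to\infty$, and $s$ may be taken arbitrarily close to $r_1$. ∎

**Proof of Theorem 3.3.** Here $\lambda(s)=NH(s/\eta)$ for $s\le b$, and $\lambda(s)=0$ for $s>b$.

*Necessity.* By (3.1), $\lambda(s)>0$ for all $s\in(a,A/q)$ and small $\eta$. Hence $b\ge A/q$ and $H>0$.

Since $A/q>qa$, for $c>q$ close to $q$ we can choose $s>a$ with $s'=cs<A/q$. Then (3.1) gives the first limit in (3.2). Larger $c$ follow by monotonicity.

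For $c>1$, (2.1) and (3.1) give $\lambda(s/c)^2=o(\lambda(s))$. This is the second limit, with $x=s/(c\eta)$.

*Part 2.* The first limit implies $H(x)=o(x^{-j})$ for every $j$. Theorem 3.2 gives $T_\eta H(s/\eta)\to\infty$ for $s\in(a,r_1)$. Hence $T_\eta$ is superpolynomial.

*Sufficiency.* Let $Z$ be isotropic and assume the conditions in part 1. The first limit gives $\lambda(s')=o(\lambda(s))$. We claim that for $\delta\le b$, with $y=\delta/(4\sqrt d\,\eta)$,

$$p(\delta)\le(N+4d)H(y)\qquad\text{for small }\eta.\tag{B.1}$$

The second limit then gives $p(\delta)^2=o(\lambda(s))$, so Theorem 3.2 applies.

To prove (B.1), put $\Lambda=-\log H$. The second limit gives $\Lambda(8x)\le2\Lambda(x)$ for $x$ beyond some $x_0$. Hence

$$\Lambda(y)\le2(y/x)^{1/3}\Lambda(x)\qquad\text{for }y\ge x\ge x_0.$$

Let $\theta=\Lambda(y)/(4y)$. Then $\theta=O(y^{-2/3})$, and $\theta x\le\Lambda(x)/2$ for $x_0\le x\le y$.

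Any coordinate $Y$ of $Z\mathbf 1\{|Z|<y\}$ is symmetric, so

$$\mathbf Ee^{\pm\theta Y}\le1+\theta^2\,\mathbf E\big[Y^2e^{\theta|Y|}\big]\le1+\theta^2\Big(C+\mathbf E\big[|Z|^2H(|Z|)^{-1/2}\big]\Big).$$

The last expectation is finite by Hölder's inequality. Indeed, $\mathbf E|Z|^6<\infty$, and $\mathbf EH(|Z|)^{-3/4}\le4$ because $\mathbf P(H(|Z|)\le t)\le t$.

Since $N\theta^2\to0$, Doob's inequality gives

$$\mathbf P\Big(\max_{n\le N}|Y_1+\dots+Y_n|\ge4y\Big)\le4e^{-4\theta y}=4H(y).$$

Sum over the $d$ coordinates, and add the probability, at most $NH(y)$, that some $|Z_n|\ge y$. This proves (B.1).

*Part 3.* Choose a nondecreasing, unbounded, 1-Lipschitz function $\alpha\ge3$ that grows so slowly that

$$\alpha\big(\log(1/\eta)\big)\log(1/\eta)\le\tfrac12\log\bar T_\eta\qquad\text{for small }\eta.$$

Let $Z$ be isotropic with $H(x)=x^{-\alpha(\log x)}$ for $x\ge1$. For $c>1$ we have

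$$\Lambda(cx)-\Lambda(x)\ge\alpha(\log x)\log c\to\infty,\qquad \Lambda(cx)\sim\Lambda(x),\qquad \Lambda(x)/\log x\to\infty.$$

Thus (3.2) holds with $q=1$. Also $\mathbf E|Z|^2<\infty$, and $\bar T_\eta H(s/\eta)\to\infty$ for every $s$. Apply part 2 of Theorem 3.2 with $a=0$, $q=1$ and $A=\infty$. ∎

**Proof of Theorem 3.4.** Write $\gamma=\gamma_\eta$.

*Part 1.* Choose $a<s_0<\dots<s_k<A$ with $s_j>qs_{j-1}$. Fix a double well in $\mathcal F$ with $r_1>s_{k-1}$; one exists by Lemma C.1. Choose one $\delta\le s_0/2$ small enough for (A.4) on this well, and for Proposition B.1 on each pair $(s_{j-1},s_j)$, with widths that place the families in $\mathcal F$.

Put $u_j=u_\delta(s_j)$. Accuracy $\gamma$ forces $u_0>0$ and

$$u_j\le C\gamma u_{j-1},\qquad j=1,\dots,k.$$

By (2.1), $u_0\le3p(\delta)$. Hence $p(\delta)>0$ and

$$p(\delta)^2\le u_k\le C\gamma^kp(\delta).$$

It follows that $p(\delta)\le C\gamma^k$ and $u_{k-1}\le C\gamma^{2k-1}$. Finally, (A.4) gives

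$$\eta T_\eta\ge\frac{c}{\gamma u_{k-1}}\ge c'\gamma^{-2k}.$$

*Part 2.* For this scheme, $p(\delta)\le2\gamma^k$ for small $\eta$, and $v=O(\gamma^k)$.

Let $f\in\mathcal F$. Since $a<r_1<A/q\le aq^k$, there is $j\in\{0,\dots,k-1\}$ with $aq^j\le r_1<aq^{j+1}$. Take $s=aq^{j+1}$. Then $s\le qr_1<r_2$, so we may choose $s'\in(s,r_2)$. We have

$$\Delta\ge\gamma^{k+j},\qquad u_\delta(s')\le4\gamma^{2k}+2\gamma^{k+j+1}\le6\gamma^{k+j+1}.$$

Each of the four terms in Proposition B.2 is therefore $O(\gamma)$. ∎

## C The Landscape and Proof of Theorem 3.1

Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix $0<r<R$ and $0<w\le R/9$. Put $m_2=(0,0)$ and $m_1=(R+r,0)$. Let

$$U'(x)=\frac{x(x-R)(x-R-r)}{(R^2+x^2)^{3/2}},\qquad\text{so that }|U'|\le\sqrt{10}<4.$$

Fix a smooth nondecreasing function $\psi$ with $\psi(t)=t$ on $[0,1/2]$ and $\psi=1$ on $[1,\infty)$. Let $g\ge0$ be smooth, with compact support in $(-\infty,R-w]$, and with $g(x)=10(R-x)$ on $[-R,R-2w]$. Define

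$$f_0(x,y)=U(x)+\sqrt{R^2+|y|^2}+g(x)\,\psi(|y|^2/w^2),$$

$$f(z)=\mu f_0(z)+V(x)+Q(|z-m_1|^2).\tag{C.1}$$

Here $\mu>0$, and $V,Q$ are any smooth functions such that:

- $V'$ has compact support in $[R-w,\infty)$, and $V'U'\ge0$;
- $Q'\ge0$, and $Q'=0$ on $[r^2/4,\infty)$.

**Lemma C.1.**

1. The function $f$ is a double well with $I_2=\{x<R\}$ and $I_1=\{x>R\}$. It has exactly three critical points, all nondegenerate. On $I_1$, the flow does not increase the distance to $m_1$.
2. From any point with $x\ge0$ and $|y|\ge2w$, the flow reaches $\{x\ge R-2w\}$ within time $R/(6\mu)$.
3. $\kappa\le C(R/w)^2$ for an absolute constant $C$.

*Proof.* *Part 1.* The first and second derivatives of $f$ are bounded, and $z\cdot\nabla f(z)\to\infty$ as $|z|\to\infty$.

The vector $\nabla_yf$ is a positive multiple of $y$. On the axis $y=0$, the derivative $\partial_xf$ has the sign of $U'$. So the critical points are $m_2$, $(R,0)$ and $m_1$. At each of them the Hessian is diagonal, its $y$-entries are positive, and its $x$-entry has the sign of $U''\ne0$.

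Every trajectory is bounded, so it converges to one of these three points. Near the hyperplane $x=R$, the derivative $\partial_xf$ has the sign of $R-x$. The hyperplane is therefore invariant and repelling, which identifies the two fields. On $I_1$ we have $g=0$, and hence $(z-m_1)\cdot\nabla f\ge0$.

*Part 2.* While $0\le x\le R-2w$ and $|y|\ge w$,

$$\dot x=\mu(10-U')\ge6\mu,\qquad \frac{d}{dt}|y|\ge-\mu|y|/R.$$

Within time $R/(6\mu)$, the value of $|y|$ cannot fall below $2we^{-1/6}>w$. The claim follows.

*Part 3.* By scaling, take $R=1$. On $\bar B_{1/2}(0)$, the function $f$ equals $\mu f_0$ plus a constant. Abbreviate $\psi=\psi(|y|^2/w^2)$. On this ball, with absolute implied constants,

$$|U'|\asymp|x|,\qquad g\asymp1,\qquad f_0-f_0(0)\asymp x^2+|y|^2+\psi,\qquad \partial_xf_0=U'-10\psi.$$

If $|y|^2\le w^2/2$, then $|y|^2\le\psi$ and $|\nabla_yf_0|^2\asymp\psi/w^2$. Also $x^2\lesssim(\partial_xf_0)^2+\psi$. Hence

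$$x^2+\psi\lesssim|\nabla f_0|^2\lesssim w^{-2}(x^2+\psi).$$

Otherwise $\psi\ge1/2$. Then $\partial_xf_0\le-1$, $f_0-f_0(0)\asymp1$, and $|\nabla f_0|\lesssim1/w$.

In both cases $1\lesssim|\nabla f_0|^2/(f_0-f_0(0))\lesssim w^{-2}$. ∎

**Proof of Theorem 3.1.** Use (C.1) with $w=r/9$, and make the following choices in order.

- Take $\mu$ so small that $\mu\|\nabla^2f_0\|\le1/K$ everywhere.
- Take $Q'(0)=K$.
- Take $V'\ge0$ supported in $[R-w,R]$, with integral so large that $f(m_1)\ge f(m_2)+K$.

Parts 1 and 3 now follow from Lemma C.1.

*Jump numbers.* Let $b<r/2$. By part 1 of Lemma C.1, $\mathcal J_b(1)\ge r/b>2$.

Let $j=\lfloor2w/b\rfloor+1$, so that $jb>2w$. From $m_2$, a group of $j$ jumps in rapid succession reaches a point with $x>0$ and $|y|>2w$. The flow carries this point to $\{x\ge R-2w\}$, and $j$ further jumps reach $I_1$. Thus $\mathcal J_b(2)\le2j$.

If $b>2w$, then $2j=2$. Otherwise $2j\le8w/b<r/b$. In both cases $\mathcal J_b(2)<\mathcal J_b(1)$.

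*Hypotheses of Fact 2.2.* Let $\theta_k(b)$ be the supremum of $x$ over $\mathcal G_b^k(m_2)$. It is finite because the flow is dissipative. Lengthening the last jump shows that

$$\theta_k(b')\ge\theta_k(b)+b'-b\qquad\text{for }k\ge1\text{ and }b'>b.$$

Hence only countably many $b$ satisfy $\theta_k(b)=R$ for some $k$. For every other $b$, with $J=\mathcal J_b(2)$, we have $\theta_{J-1}(b)<R<\theta_J(b)$. This gives (a) and (b) for $m_2$. The same argument, with infima, applies to $m_1$.

For (c), fix all jump times and all jumps but the last. Since $d\ge2$, the noise values for which the last clipped jump lands on the hyperplane $x=R$ form a Lebesgue null set. Fubini's theorem gives (c).

*Converse.* In any double well, jumping rapidly toward a nearly closest point of $I_2$ gives $\mathcal J_b(1)\le\lfloor r_1/b\rfloor+1$. If $b>r_1$, then $\mathcal J_b(1)=1\le\mathcal J_b(2)$. If $r_1/2<b\le r_1$, then $\mathcal J_b(1)\le2\le\mathcal J_b(2)$. So a reversal forces $b\le r_1/2$.

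Now suppose $\kappa<\infty$, and put $\Psi=\sqrt{f-f(m_2)}$. On the punctured ball of radius $r_2/2$ about $m_2$, we have $\beta\le|\nabla\Psi|\le\beta\sqrt\kappa$ for some $\beta>0$.

A trajectory from the boundary sphere converges to $m_2$. After its last visit to the sphere, it travels a length of at least $r_2/2$ inside the ball. Hence $\Psi\ge\beta r_2/2$ on the sphere.

Take an escape path from $m_2$ with $\mathcal J_b(2)$ jumps. Draw its jumps as segments, and stop it when it first meets the sphere. The function $\Psi$ increases only along the segments, by at most $\beta\sqrt\kappa\,b$ on each. Therefore

$$b\,\mathcal J_b(2)\ge\frac{r_2}{2\sqrt\kappa}.$$

A reversal gives $b\,\mathcal J_b(2)\le r_1$, and hence $\sqrt\kappa\ge r_2/(2r_1)$. ∎

## D Proof of Propositions B.1 and B.2

### D.1 Proof of Proposition B.1

**Choice of parameters.** The order of the choices matters, because $\delta$ must be fixed before the valley is.

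Use (C.1) with $Q=0$, and with a fixed $V$ such that $V'<0$ on $(R,R+r)$ and $V'=0$ elsewhere. Once $w$ is chosen, we will take $\mu$ so small that

$$\mu|\nabla f_0|\le w/2,\qquad \mu\|\nabla^2f_0\|\le1.$$

Thus $D=1+\sup|V''|$ is a Lipschitz constant for $\nabla f$, whatever $w$ is.

Put $h(x,y)=(R+r-x)_+$ and $\epsilon_0=(r-s)/5$. Then $W=\{x\ge R+2\epsilon_0\}$. On $I_1$ the $x$-coordinate of the flow is autonomous. It satisfies $\dot x\ge-V'(x)>0$ on $(R,R+r)$, and the set $\{x\ge R+r\}$ is forward invariant.

So $h$ is an $s$-trap and $W$ is forward invariant. Moreover, the constants $L$ and $\delta_0$ of Lemma A.2, applied with $\epsilon=\epsilon_0$, can be chosen independently of $w$ and $\mu$.

Choose $\theta\in(1/2,1)$ with $\theta s'>R$, and put $\theta'=\frac12\sqrt{1-\theta^2}<\theta$. The cone

$$\mathcal C=\{z=(x,y):\ x\ge\theta|z|,\ |y|\ge\theta'|z|\}$$

has nonempty interior because $d\ge2$. Hence finitely many rotated copies of it, say $J$, cover $\mathbb R^d$.

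Now fix any

$$\delta\le\min\{\delta_0,\ b/4,\ R/2,\ (\theta s'-R)/2\},$$

and set $w=\theta'\delta/6$. The family consists of the $J$ corresponding rotations of $f$. We take $\epsilon=w$ and write $B=\bar B_w(m_2)$. Rotating $f$ is equivalent to rotating the noise, which changes neither $p$ nor $\lambda$.

Write $u=u_\delta(s)$ and $u'=u_\delta(s')\le u$. If $u=0$, Lemma A.2 shows that the chain started at $m_1$ never leaves $I_1$, and the error equals one. So assume $u>0$.

Put $n_0=\ell\lfloor1/(4L^2u)\rfloor$. For small $\eta$, $n_0\ge N/(8Lu)$. By parts 1 and 2 of Lemma A.2,

$$\mathbf P_z(X_n\in I_1\text{ for all }n\le n_0)\ge\tfrac12\qquad\text{whenever }h(z)\le\epsilon_0.\tag{D.1}$$

We claim that there is a constant integer $L_1$ such that, with $n_1=L_1N$, for each small $\eta$ some rotation satisfies

$$\mathbf P_z\big(h(X_n)\le\epsilon_0\text{ for some }n\le n_1\big)\ge\frac{u'}{8J^2}\qquad\text{for all }z\in B.\tag{D.2}$$

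**Proof of Claim (D.2).** Let $\tau=\min\{n:|S_n|\ge\delta\}$. For small $\eta$, no step before $\tau$ is clipped. The drift is $-\mu\nabla f_0-V'e_1$, where $e_1=(1,0)$ and $-V'\ge0$. Using (A.1) for step $\tau$, we obtain on $\{\tau\le N\}$

$$X_\tau=X_0+S_\tau+te_1+\rho,\qquad t\ge0,\quad|\rho|\le2w.\tag{D.3}$$

We first bound from below the probability of reaching $\{x\ge R+w\}$ from $B$.

*Case 1: $\lambda(s')\ge p(\delta)^2$.* Choose the rotation so that

$$N\,\mathbf P(|\zeta_1|\ge s',\ \zeta_1\in\mathcal C)\ge\lambda(s')/J.$$

Since $s'>2\delta$, the events $\{\tau\ge n,\ |\zeta_n|\ge s',\ \zeta_n\in\mathcal C\}$, $n\le N$, force $\tau=n$ and are disjoint. Their total probability is at least $(1-p(\delta))\lambda(s')/J\ge u'/(4J)$. On each of them, (D.3) shows that the $x$-coordinate of $X_\tau$ is at least

$$-w-\delta+\theta s'-2w\ge R+w.$$

*Case 2: $\lambda(s')<p(\delta)^2$.* Call the event $\{\tau\le N,\ S_\tau\in\mathcal C\}$ a *kick*. Choose the rotation so that a kick has probability at least $p(\delta)/J$. During a kick, both the $x$-coordinate of $S_\tau$ and the norm of its $y$-part are at least $\theta'\delta=6w$.

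By (D.3), a kick from $B$ ends at a point with $x\ge3w$ and $|y|\ge3w$. By part 2 of Lemma C.1 and (A.2), with probability at least $1/2$ the chain then reaches $\{x\ge R-3w\}$ within $R/(6\mu\eta)+1$ steps. A second kick ends in $\{x\ge R+w\}$. By the strong Markov property, this sequence has probability at least

$$\frac{p(\delta)^2}{2J^2}\ge\frac{u'}{4J^2}.$$

In either case, the flow carries $\{x\ge R+w\}$ into $\{h\le\epsilon_0/2\}$ in a uniformly bounded time. By (A.2), the chain then reaches $\{h\le\epsilon_0\}$ with probability at least $1/2$. This proves (D.2).

**Conclusion.** Start the chain at $m_1$, and abbreviate the error to $\mathrm{Err}$. Since $u\to0$, we have $n_1\le n_0$ for small $\eta$. If $T<8n_0$, then (D.1) gives $\mathrm{Err}\ge1/16$. We may therefore assume $T\ge8n_0$ and $\mathrm{Err}\le1/4$.

A *long gap* is a maximal run of at least $n_0$ consecutive times at which $X_n\notin B$. Let $E_n$ be the event that $X_n\in B$ and a long gap begins in $(n,n+n_1]$. By (D.1), (D.2) and the strong Markov property,

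$$\mathbf P(E_n)\ge\frac{u'}{16J^2}\,\mathbf P(X_n\in B).$$

Each long gap accounts for at most $n_1$ of the events $E_n$. If $n\le T-n_0-n_1$, such a gap contains at least $n_0$ times before $T$. Therefore

$$T\cdot\mathrm{Err}\ge\frac{n_0}{n_1}\cdot\frac{u'}{16J^2}\sum_{n\le T-n_0-n_1}\mathbf P(X_n\in B)\ge\frac{n_0}{n_1}\cdot\frac{u'}{16J^2}\cdot\frac T2.$$

Since $n_0/n_1\ge1/(8LL_1u)$, we conclude that $\mathrm{Err}\ge cu'/u$. ∎

### D.2 Proof of Proposition B.2

We use the $s'$-trap $h=|\cdot-m_2|$. It suffices to bound $\mathrm{Err}_f(T;z,2\epsilon)$ for $\epsilon\le\epsilon_0$. Write $u=u_\delta(s')$, where $\delta$ is small enough for both applications of Lemma A.2 below.

**Step 1: tightness.** Choose $M\ge|z|$ and $c_0>0$ such that $\nabla f(z')\cdot z'\ge c_0$ for $|z'|\ge M$. We claim that for all $T$,

$$\frac1T\sum_{n<T}\mathbf P_z(|X_n|>2M+2)\le C\min\{p(\delta)+\eta Tu,\ v\}.\tag{D.4}$$

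The first bound is (A.3) for the trap $(|\cdot|-M)_+$.

For the second, we may assume $b=\infty$ and $v<\infty$, so that $\mathbf E\xi_1=0$. Let $\Psi(z')=(|z'|-M-1)_+^2$, whose gradient is 2-Lipschitz. With $z''=z'-\eta\nabla f(z')$,

$$\mathbf E\,\Psi(z''+\xi_1)\le\Psi(z'')+\eta v.$$

For small $\eta$, if $|z'|<M$ then $\Psi(z'')=0$. If $|z'|\ge M$, then $|z''|^2\le|z'|^2-\eta c_0$, so $\Psi(z'')\le\Psi(z')$. If $|z'|>2M+2$, then moreover

$$\Psi(z')-\Psi(z'')=\big(|z'|^2-|z''|^2\big)\Big(1-\frac{2M+2}{|z'|+|z''|}\Big)\ge\frac{\eta c_0}4.$$

Summing over time and using $\Psi(z)=0$ proves (D.4).

**Step 2: entering the wide well.** Let $\mathcal K=\bar B_{2M+3+2\Gamma}(0)$. We claim that for every sufficiently large integer $L$, with $\ell=LN$, and for small $\eta$,

$$\mathbf P_{z'}(|X_\ell-m_2|\le\epsilon)\ge c\Delta\qquad\text{for all }z'\in\mathcal K.\tag{D.5}$$

Put $\beta=(s-r_1)/3$ and $\theta=\beta/\Gamma$. The points of $\mathcal K$ at distance at least $r_1$ from $I_2$ form a compact subset of $I_1$. After some common time $t_0$, their trajectories stay within $\beta$ of $m_1$, and $\operatorname{dist}(m_1,I_2)=r_1$. The trajectories of the other points of $\mathcal K$ stay within $r_1+\beta$ of $I_2$ during $[0,\theta]$.

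So every $z'\in\mathcal K$ has a time interval of length $\theta$, inside $[0,t_0+\theta]$, during which its trajectory is within $r_1+\beta$ of $I_2$. By Lemma A.1, there are $\delta_1<s/2$ and a compact set $\mathcal K_1\subset\{\operatorname{dist}(\cdot,I_2)<s\}$ with the following property. Whenever $\eta n$ lies in this interval and $\max_{j\le n}|S_j|<\delta_1$, we have $X_n\in\mathcal K_1$.

Let $z''\in\mathcal K_1$ and $t\in[s,s']$. The connected set $I_2$ contains a point at distance less than $s$ from $z''$. It also contains a point at distance more than $s'$, because it contains a ball of radius $r_2$. Hence it meets the sphere of radius $t$ about $z''$.

By compactness of $\mathcal K_1\times[s,s']$, this sphere contains a point whose distance from $I_2^c$ is bounded below uniformly. Isotropy and (A.1) then give a compact set $\mathcal K_2\subset I_2$ and $c_1>0$ such that

$$\mathbf P_{z''}\big(s\le|\zeta_1|<s',\ X_1\in\mathcal K_2\big)\ge c_1\Delta/N.$$

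Take $L$ so large that the flow from $\mathcal K_2$ is within $\epsilon/2$ of $m_2$ at all times after $L-t_0-\theta-1$. For each $n$ with $\eta n$ in the interval, consider the event that:

- $\max_{j\le n}|S_j|<\delta_1$;
- step $n+1$ is a jump as in the last display;
- $|X_\ell-m_2|\le\epsilon$.

By (2.1) and (A.2), its probability is at least $c_1\Delta/(4N)$. These events are disjoint, since $n+1$ is the first step with $|\zeta|\ge s$. There are at least $\theta N/4$ of them. This proves (D.5).

**Step 3: balancing the flux.** Take $L$ large enough for both (D.5) and Lemma A.2. We may assume $T\ge\ell$, since otherwise the asserted bound exceeds one for small $\eta$. Put $J=\lceil T/\ell\rceil$, so that $T\le J\ell\le2T$.

By (A.2), if $X_{k\ell}\notin\mathcal K$, then with probability at least $1/2$ the $N$ iterates starting at time $k\ell$ all have norm greater than $2M+2$. Hence (D.4), applied with horizon $J\ell$, gives

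$$\frac1J\sum_{k<J}\mathbf P(X_{k\ell}\notin\mathcal K)\le C\big(p(\delta)+\min\{\eta Tu,v\}\big).\tag{D.6}$$

By Lemma A.2 and (D.5),

$$\mathbf P(G_{k+1})-\mathbf P(G_k)\ge c\Delta\,\mathbf P(G_k^c,\ X_{k\ell}\in\mathcal K)-2L^2u.$$

Summing over $k<J$ yields

$$\frac1J\sum_{k<J}\mathbf P(G_k^c,\ X_{k\ell}\in\mathcal K)\le C\Big(\frac1{\eta T\Delta}+\frac u\Delta\Big).\tag{D.7}$$

Finally, part 3 of Lemma A.2 gives

$$\mathrm{Err}_f(T;z,2\epsilon)\le\frac2J\sum_{k<J}\mathbf P(G_k^c)+2Lp(\delta).$$

Combining this with (D.6) and (D.7) completes the proof. ∎
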